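\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{maintheorem}{Theorem}
\newtheorem{mainproposition}[maintheorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Eval}{Eval}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}

\title{Envy-Free Cake Cutting with Nearly Quadratic Queries:\\
\large Arbitrarily Small Envy for All Valuations,\\ No Envy for Piecewise Polynomial Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
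\maketitle

\begin{abstract}
How many questions are needed to divide a cake among $n$ agents without envy? Mackenzie and Suzuki recently gave the first polynomial answer, $\widetilde O(n^{30})$ expected Robertson--Webb queries, and Aziz then gave a deterministic bound of $O(n^6\log n)$. The best lower bound is $\Omega(n^2)$. These protocols compensate agents with pieces whose values everybody nearly agrees on. Such pieces can require quadratically many cuts, and evaluating those cuts takes cubically many queries.

We replace agreement on values by agreement on an order, and obtain the optimal exponent in two settings.
\begin{itemize}
\item For arbitrary nonnegative, additive, nonatomic valuations of total value one, a deterministic protocol allocates the whole cake with envy at most $\varepsilon$ in $O(n^2\log^{12}(n/\varepsilon))$ queries.
\item If the densities are polynomials of known bounded degree on $K$ unknown intervals, a randomised protocol allocates the whole cake with no envy at all in $O(n^2\log^{13}(nK))$ expected queries.
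\item Both tasks require $\Omega(n^2)$ expected queries, already for $K=5$ and for every $\varepsilon<1/(2n)$.
\end{itemize}
The complexity of exact envy-freeness for arbitrary valuations remains open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A division of a resource is \emph{envy-free} if no agent would rather have somebody else's share. In cake cutting the resource is the interval $[0,1]$, shares are finite unions of intervals, and preferences are additive and nonatomic. They are also private. A protocol discovers them through the queries of Robertson and Webb~\cite{RW98}, which ask one agent to evaluate an interval or to mark off a given value. We want to allocate the whole cake with as few queries as possible.

The upper bounds have fallen quickly. Brams and Taylor~\cite{BT95} gave a finite protocol, and Aziz and Mackenzie~\cite{AM16} a bounded one. Ye and Bai~\cite{YB26} reached $n^{O(1)}2^n$ queries. Mackenzie and Suzuki~\cite{MS26} obtained the first polynomial bound, $\widetilde O(n^{30})$ in expectation, which Farhadi and Hajiaghayi~\cite{FH26} reduced to $O(n^{12}\log n)$. Aziz~\cite{Aziz26} gave a deterministic protocol with $O(n^6\log n)$ queries. He also reports a research note of Mackenzie and Suzuki with $\widetilde O(n^5)$ expected queries. The lower bound is still quadratic~\cite{Pro09,FH26}, so the question has become one of finding the right exponent.

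One obstacle is present before exactness becomes an issue. The protocols of \cite{MS26,FH26,Aziz26} remove envy by paying agents with cake, and control a payment by making all agents value it almost alike. If the agents care about $n$ disjoint intervals, then $n$ such payments need $\Omega(n^2)$ cuts. Showing every cut to every agent costs $\Omega(n^3)$ queries. Even when envy $1/n^2$ is tolerated, we know of no earlier protocol that uses subcubically many queries on all valuations.

\bigskip
\noindent\textbf{Our Contribution.}
We give a method of compensation that needs only polylogarithmically many cuts per agent. Its cost is polylogarithmic in the precision too, and it assumes nothing about densities.

\begin{maintheorem}[Arbitrarily small envy]\label{thm:approx}
Let $n\ge2$ and $0<\varepsilon\le1/2$. There is a deterministic protocol that, for all nonnegative, additive, nonatomic valuations of total value one, returns a complete allocation with envy at most $\varepsilon$. It uses $O(n^2\log^{12}(n/\varepsilon))$ queries, and the allocation consists of $O(n\log^{12}(n/\varepsilon))$ intervals.
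\end{maintheorem}

Because precision is cheap, a tiny portion of perfectly divisible cake is enough to remove the remaining envy. For the usual explicit classes of valuations, random sampling finds such a portion. Call a profile \emph{$(K,d)$-polynomial} if $[0,1]$ can be partitioned into at most $K$ intervals, on each of which every agent has a polynomial density of degree at most $d$. This includes piecewise uniform, piecewise constant and piecewise linear valuations.

\begin{maintheorem}[Exact envy-freeness for piecewise polynomial valuations]\label{thm:exact}
For every $n\ge2$ and $d\ge0$ there is a randomised protocol that returns only complete, exactly envy-free allocations. On every $(K,d)$-polynomial profile it terminates almost surely and uses
\[
 O\bigl(n^2\,(d+\log^{12}(nK))\log(nK)\bigr)
\]
queries in expectation. The protocol is told neither $K$ nor the partition.
\end{maintheorem}

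The breakpoints and coefficients may be arbitrary reals. Distinct agents may agree arbitrarily closely, and $K$ may far exceed the number of queries made. Neither theorem can be improved by more than its logarithmic factors when $d$ is fixed.

\begin{maintheorem}[Lower bound]\label{thm:lower}
Let $n\ge2$ and $0\le\varepsilon<1/(2n)$. Suppose that on every $(5,0)$-polynomial profile a randomised protocol returns a complete allocation with envy at most $\varepsilon$ with probability at least $2/3$. Then it makes at least $n\lfloor n/2\rfloor/12$ queries in expectation when all agents are uniform.
\end{maintheorem}

Thus the query complexity is $n^{2+o(1)}$ for every $\varepsilon$ with $2^{-n^{o(1)}}\le\varepsilon<1/(2n)$. It is also $n^{2+o(1)}$, in expectation, for exact division with fixed $d$ and $5\le K\le2^{n^{o(1)}}$. We have not optimised the logarithmic exponents or the constants.

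\begin{mainproposition}[Computation]\label{prop:computation}
With internal randomness, the protocol of Theorem~\ref{thm:approx} can be run in an expected number of arithmetic operations polynomial in $n$ and $\log(1/\varepsilon)$. Its guarantees on envy and queries still hold on every run.
\end{mainproposition}

\begin{remark}[What is not proved]
We do not improve the bounds for exact envy-freeness with unrestricted valuations. Our results do limit where any further difficulty can lie. A lower bound of $n^{2+c}$, with $c>0$ fixed, cannot hold for envy $2^{-n^{o(1)}}$. For randomised protocols it cannot come from step densities with $2^{n^{o(1)}}$ steps.
\end{remark}

\paragraph{Relation to earlier protocols.}
Our starting point is the whole-bundle repair of Mackenzie and Suzuki~\cite{MS26}. It keeps existing bundles intact, reassigns them, and pays for the remaining envy with cake. They realise the monetary subsidies of Halpern and Shah~\cite{HS19} with small errors for every observer. Psomas~\cite{Pso26} and Aziz~\cite{Aziz26} instead place a sequence of buffers before each bundle and let a trimming procedure decide how many are used. We keep this outline and change two things.

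First, payments are compared only by rank. We arrange that an agent's own payment of rank $r+1$ is at least as good for her as anybody's payment of rank $r$. A round-robin draft, repeated on ever smaller pieces, supplies this property without any agreement on values.

Second, each agent holds several small bundles and gives one up at each repair. With one bundle each, compensation may have to pass along a chain of $n$ agents, and so needs $n$ ranks. With a spare bundle each, the set of agents involved grows geometrically along the chain. Polylogarithmically many ranks then suffice.

Several tools are borrowed. The auction is the salary-adjustment process of Crawford and Knoer~\cite{CK81}. The bound on envy after a round-robin draft is well known~\cite{CKMPSW19}. Cutting at a weighted median of marks is taken from Aziz~\cite{Aziz26}, and goes back to the median cuts of Even and Paz~\cite{EP84}. The proof of Theorem~\ref{thm:lower} adapts the hidden-bump argument of Farhadi and Hajiaghayi~\cite{FH26} to positive envy.

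\paragraph{Scope and related guarantees.}
Br\^anzei and Nisan~\cite{BN22} find connected shares with envy at most $\varepsilon$ in $O(n/\varepsilon)$ queries. Our shares are disconnected, and our bound is better once $\varepsilon$ is polynomially smaller than $1/n$. Alon and Graur~\cite{AG21} divide a cake almost equally for all agents with $O(n^2\log(n/\varepsilon))$ cuts. Aziz's adaptation of their method uses $O(n^4\log(n/\varepsilon))$ Robertson--Webb queries~\cite{Aziz26}.

For exact division, Kurokawa, Lai and Procaccia~\cite{KLP13} use $O(n^6K\log K)$ queries on piecewise linear valuations. Br\^anzei~\cite{Bra15} treats polynomial densities, which is the case $K=1$. Both protocols are deterministic.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:local} states two local guarantees. Section~\ref{sec:complete} combines them into a complete allocation, and Sections~\ref{sec:auction} and~\ref{sec:draft} prove them. Section~\ref{sec:exact} removes the last envy for piecewise polynomial profiles. Section~\ref{sec:cost} counts queries and proves the lower bound.

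\section{The query and computation model}\label{sec:model}

\subsection{Cake, values and allocations}

Agent $i\in[n]$ has a nonatomic Borel probability measure $v_i$ on $[0,1]$. She may value some intervals at zero. Unnormalised valuations can be rescaled after one query each. A \emph{piece} is a finite union of intervals, and we disregard the ownership of endpoints. The \emph{weight} of a piece $P$ is
\[
 \mu(P)=\sum_{i=1}^n v_i(P).
\]
The whole cake has weight $n$, and no agent values a piece above its weight.

\begin{definition}[Allocations and envy]
An allocation of a piece $U$ gives disjoint pieces $X_1,\ldots,X_n\subseteq U$ to the agents. The rest of $U$ is the \emph{residue}, and the allocation is \emph{complete} if there is none. It has \emph{envy at most $\varepsilon$} if $v_i(X_j)-v_i(X_i)\le\varepsilon$ for all $i,j$. It is \emph{envy-free} if this holds with $\varepsilon=0$.
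\end{definition}

When allocations of disjoint pieces are combined, their envy bounds add.

\subsection{Queries, randomness and cost}

The query $\Eval_i(a,b)$ returns $v_i([a,b])$. For $0\le t\le v_i([a,1])$, the query $\Cut_i(a,t)$ returns some $x\ge a$ with $v_i([a,x])=t$. Our upper bounds hold whichever valid answer is given. Answers are exact reals, and calculations with them are not charged as queries. Expectations are over the protocol's own choices, with the profile fixed.

As in \cite{MS26}, an evaluation may use any real endpoints. Theorem~\ref{thm:exact} cuts at computed coordinates, all of which it evaluates and pays for. Theorem~\ref{thm:approx} cuts only at answers to $\Cut$ queries.

\subsection{Recorded values and balanced cuts}

To \emph{record} a point $x$ is to ask $\Eval_i(0,x)$ of all $n$ agents. If the endpoints of a piece $P$ are recorded, all its values follow by arithmetic. One further query then finds a point that halves $P$ for a given agent. We locate the component containing her halfway value and ask her to cut there, unless an endpoint already serves.

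\begin{lemma}[Balanced cut; compare \cite{Aziz26}]\label{lem:balanced}
A piece $P$ with recorded endpoints can be split into two pieces with recorded endpoints, each of weight between $\mu(P)/4$ and $3\mu(P)/4$. This takes at most $2n$ queries and records one new point.
\end{lemma}
\begin{proof}
Let $x_i$ halve $P$ for agent $i$, and give this mark the mass $v_i(P)$. Choose a mark $x$ such that the marks at or left of $x$ carry at least half of the total mass, and so do the marks at or right of $x$. Every agent with $x_i\le x$ values $P\cap[0,x]$ at $v_i(P)/2$ or more. Hence this part has weight at least $\mu(P)/4$, and symmetrically so does the other. Record $x$.
\end{proof}

\section{Local guarantees}\label{sec:local}

The protocol first cuts the cake into cells of many different sizes. It then treats these cells as indivisible. Large cells form a rough allocation, and successively smaller cells are used to repair it. The procedure \emph{Draft} makes the cells and asks all the queries. The procedure \emph{Exchange} performs one repair and asks none.

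\subsection{Repair with spare lots}

Exchange works with a finite set of \emph{items}, on which the $v_i$ are additive and nonnegative.

\begin{definition}[Holdings]
A \emph{$k$-holding} consists of $nk$ disjoint sets of items, called \emph{lots}, with $k$ lots held by each agent. It has \emph{gaps at most} $(e_i)_{i\in[n]}$ if
\[
 v_i(S')-v_i(S)\le e_i
\]
for every lot $S$ held by $i$ and every lot $S'$.
\end{definition}

Each lot comes with a sequence of \emph{purses}, from which it may be enlarged. The holder's first purse must cover her gap. Each of her later purses must match, in her view, the preceding purse of any lot.

\begin{proposition}[Exchange]\label{prop:exchange}
Let $k\ge2$ and $(k/(k-1))^H>n$. Take a $k$-holding with gaps at most $(e_i)$. Suppose that each lot $S$ has nonempty sets of items $Z_1(S),\ldots,Z_H(S)$, and that all these purses and lots are pairwise disjoint. Suppose also that, whenever $i$ holds $S$ and $S'$ is any lot,
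\begin{equation}\label{eq:ranks}
 v_i(Z_1(S))\ge e_i,\qquad
 v_i(Z_{r+1}(S))\ge v_i(Z_r(S'))\quad(1\le r<H).
\end{equation}
Then we can discard $n$ lots, enlarge the others with items from their own purses, and reassign them, so as to obtain a $(k-1)$-holding with gaps at most $(e_i')$. Here $e_i'$ is the largest value to $i$ of a single item in any purse.
\end{proposition}

No upper bound on the value of a purse is needed. The purses may be much larger than the gaps they repair, and by different factors for different agents. Only their individual items have to be small.

\subsection{Purses at every scale}

Fix an accuracy $0<\eta\le1/2$. Definition~\ref{def:parameters} in the appendix chooses a number of stages $L$, a number of ranks $H$, and integers $q$ and $R$. All four are polylogarithmic in $n/\eta$. Put
\[
 M=nR,\qquad \xi=n(3/4)^L.
\]
The choices ensure that $2L$ divides $R$ and that
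\begin{equation}\label{eq:choices}
 L(LH+1)\xi\le\eta,\qquad (k/(k-1))^H>n\quad(2\le k\le2L).
\end{equation}

Draft partitions its input into \emph{cells}, each with a \emph{depth} in $\{0,\ldots,L\}$. We also use \emph{coins}. A coin is a fictitious item of depth $L$ that is worth $\xi$ to everyone. Coins stand in for the smallest cells and are thrown away at the end. Our items are the cells and the coins. Write
\[
 e_i(s)=\max\{v_i(c): c\text{ is an item of depth at least }s\}.
\]

\begin{proposition}[Draft]\label{prop:draft}
Let $U$ be a piece of positive weight with recorded endpoints. With fewer than $(L+2)M$ balanced cuts and no other queries, one can partition $U$ into cells and form pairwise disjoint purses
\[
 Z_r(s,i,j)\qquad(r\in[H],\ 0\le s<L,\ i\in[n],\ j\in[2L]),
\]
each containing exactly one coin, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item There are $M$ cells of depth $0$, each of weight at least $\mu(U)/(8M)$. Every cell of depth $L$ has weight at most $\xi$.
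\item Every item of $Z_r(s,i,j)$ has depth at least $s+1$.
\item $v_i(Z_1(s,i,j))\ge e_i(s)$.
\item $v_i(Z_{r+1}(s,i,j))\ge v_i(Z_r(s,i',j'))$ for all $i',j'$ and all $r<H$.
\end{enumerate}
\end{proposition}

Properties (c) and (d) are the hypotheses of Exchange with gaps $e_i(s)$. By (b), its conclusion has gaps $e_i(s+1)$. The two guarantees can therefore be chained through all depths.

\section{Complete allocations with small envy}\label{sec:complete}

\subsection{One pass}

A \emph{pass} on a piece $U$ has four steps.
\begin{enumerate}
\item Run Draft on $U$.
\item Give each agent $2L$ empty lots. Let the $2nL$ lots take turns, in a fixed cyclic order, until all cells of depth $0$ are gone. On its turn a lot takes the remaining cell of depth $0$ that its holder values most.
\item For $s=0,\ldots,L-1$, apply Exchange with $k=2L-s$. The $j$th lot currently held by agent $i$ uses the purses $Z_1(s,i,j),\ldots,Z_H(s,i,j)$.
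\item Remove all coins. Give each agent the union of her $L$ remaining lots.
\end{enumerate}

\begin{lemma}[One pass]\label{lem:pass}
A pass returns an allocation of $U$ with envy at most $\eta$. Its residue has recorded endpoints and weight at most $\frac{15}{16}\mu(U)$.
\end{lemma}
\begin{proof}
\emph{The starting lots.} Each lot receives $R/(2L)$ cells in step 2. Let $i$ hold $S$, and let $S'$ be another lot. The $t$th cell of $S$ was chosen while the $(t+1)$st cell of $S'$ was still available. Thus $v_i(S')-v_i(S)$ is at most her value of the first cell of $S'$. The gaps are at most $(e_i(0))$.

\emph{The stages.} Suppose that stage $s$ begins with a $(2L-s)$-holding with gaps at most $(e_i(s))$. Its lots contain only cells of depth $0$ and items from purses of earlier stages, so they are disjoint from the purses of stage $s$. By \eqref{eq:choices} and Proposition~\ref{prop:draft}(c),(d), Exchange applies. By (b), the new gaps are at most $(e_i(s+1))$. After the last stage every agent holds $L$ lots, and the gaps are at most $e_i(L)=\xi$ by (a).

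\emph{Envy.} A lot gains at most $H$ coins in each stage. Once the coins are removed, the gaps are at most $(LH+1)\xi$. Pairing the $L$ lots of one agent with those of another bounds her envy by $L(LH+1)\xi\le\eta$.

\emph{The residue.} Half of the starting lots survive, and no cell is ever removed from a surviving lot. Hence $M/2$ cells of depth $0$ are allocated. By (a), their total weight is at least $\mu(U)/16$. The residue is a union of cells, so its endpoints are recorded.
\end{proof}

\subsection{Repeated passes}

\begin{proposition}[Completion]\label{prop:completion}
Let $C$ be a piece with recorded endpoints and let $0<\varepsilon\le1/2$. Put $T=\lceil16\ln(2n/\varepsilon)\rceil$. At most $T$ passes with accuracy $\eta=\varepsilon/(2T)$ give a complete allocation of $C$ with envy at most $\varepsilon$.
\end{proposition}
\begin{proof}
Run passes on successive residues until the residue has weight at most $\varepsilon/2$. Since $n(15/16)^T\le\varepsilon/2$, at most $T$ are needed. Together they create envy at most $T\eta=\varepsilon/2$. Giving the last residue to agent $1$ adds at most $\varepsilon/2$.
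\end{proof}

\section{Exchange by auction}\label{sec:auction}

We prove Proposition~\ref{prop:exchange}. Agents compete for lots by offering to accept less and less from the purses. The danger is that some offer falls all the way to the bare lot, leaving nothing further to withhold. The spare lots will prevent this.

\subsection{Bids}

For each lot $S$, list the items of $Z_1(S)$, then those of $Z_2(S)$, and so on. Let $S[t]$ be $S$ together with the first $t$ listed items. A \emph{bid} is a pair $(S,t)$. Its \emph{level} is the index of the purse containing the $t$th item, or $0$ if $t=0$.

Agent $i$ sorts all possible bids by decreasing $v_i(S[t])$. She breaks ties by decreasing level, and then by a fixed rule. At the start, nobody possesses any lot. While some agent possesses fewer than $k-1$ lots, the first such agent makes the next bid on her list. A lot is always in the possession of the agent who has bid the smallest $t$ for it. Among equal bids the earliest prevails.

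A bid affects only one lot, so nobody ever possesses more than $k-1$. A lot that has received a bid stays in somebody's possession. As $n(k-1)<nk$, there is always a lot without a bid, and hence no agent reaches the end of her list. The lists are finite, so the auction stops, with each agent possessing exactly $k-1$ lots.

\subsection{Low bids spread}

\begin{lemma}[No bare lots]\label{lem:levels}
No bid of level $0$ is made.
\end{lemma}
\begin{proof}
Let $A_r$ be the set of agents who ever make a bid of level at most $r$. Fix $r<H$ and $i\in A_r$, and let $(S',t')$ be such a bid of hers. Let $S$ be one of the $k$ lots she held before the auction, and let $t$ be the position of the last item of $Z_{r+1}(S)$. The bound on her gap and \eqref{eq:ranks} give
\begin{align*}
 v_i(S[t])
 &=v_i(S)+v_i(Z_1(S))+\sum_{p=1}^{r}v_i(Z_{p+1}(S))\\
 &\ge v_i(S')+\sum_{p=1}^{r}v_i(Z_p(S'))\ \ge\ v_i(S'[t']).
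\end{align*}
The bid $(S,t)$ has level $r+1$, so it precedes $(S',t')$ on her list even if the values tie. She has therefore made it. The prevailing bid for $S$ then has level at most $r+1$, and $S$ ends in the possession of a member of $A_{r+1}$.

This applies to all $k|A_r|$ lots originally held by members of $A_r$. Each agent ends with $k-1$ lots, so
\[
 k\,|A_r|\le(k-1)\,|A_{r+1}|.
\]
If $A_0$ were nonempty, we would have $|A_H|\ge(k/(k-1))^H>n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exchange}]
Discard the $n$ lots that received no bid. If the prevailing bid for $S$ is $(S,t)$, then $t\ge1$ by Lemma~\ref{lem:levels}. Give its bidder the lot $S[t-1]$, one item short of what she asked for.

Suppose that $i$ prevails with $(S,t)$, and let $(S',t')$ be any prevailing bid. Nobody made the bid $(S',t'-1)$, since it would have beaten $(S',t')$. It therefore follows $(S,t)$ on the list of $i$, and
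\[
 v_i(S'[t'-1])\le v_i(S[t])\le v_i(S[t-1])+e_i'.\qedhere
\]
\end{proof}

\section{Purses from a repeated draft}\label{sec:draft}

We now prove Proposition~\ref{prop:draft}. Halving every piece $L$ times would create far too many cells. Instead the agents choose which pieces are halved again. A piece that nobody chooses is then worth less to each agent than any of her own choices, and these choices will pay for it.

\subsection{Picks and cells}

Starting with $U$, apply a balanced cut to a heaviest piece until there are $2M$ pieces. These are \emph{on offer at depth $0$}. For $l=0,\ldots,L-1$, proceed as follows.
\begin{enumerate}[label=(\roman*)]
\item Hold $R$ rounds. In each round the agents in turn pick a piece of greatest value to them among those still on offer at depth $l$. The recorded values determine these $M$ \emph{picks}.
\item The $M$ pieces not picked become the cells of depth $l$.
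\item Apply a balanced cut to every pick. The $2M$ resulting pieces are on offer at depth $l+1$.
\end{enumerate}
All pieces on offer at depth $L$ become cells of depth $L$. In total we make $2M-1+LM$ balanced cuts. The cells partition $U$, and a pick at depth $l$ is a union of cells of depth greater than $l$.

The greatest weight never increases during the initial splitting, and it ends at $\mu(U)/(2M)$ or more. Each initial piece has at least a quarter of the weight of its parent, which was heaviest when it was cut. So each has weight at least $\mu(U)/(8M)$. A piece on offer at depth $L$ has weight at most $n(3/4)^L=\xi$. This proves (a).

\subsection{Ranks and blocks}

Fix a depth $l<L$. We give each of its rounds a \emph{rank}. The earliest rounds have rank $H$ and the latest have rank $1$, with $4L^3qr$ consecutive rounds of rank $r$. This accounts for all $R=2L^3qH(H+1)$ rounds.

Let $b_{i,r}$ be the value to $i$ of her last pick of rank $r$ at this depth. Since she always picks a best available piece,
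\begin{equation}\label{eq:draft}
\begin{aligned}
 v_i(P)&\ge b_{i,r} &&\text{for each of her own picks $P$ of rank $r$},\\
 v_i(P)&\le b_{i,r} &&\text{for every pick $P$ of lower rank, and every cell $P$ of depth $l$}.
\end{aligned}
\end{equation}
Divide her picks of rank $r$ into $2L^2$ \emph{blocks} of $2Lqr$ picks each. Label them $B_r(l;s,i,j)$, where $0\le s<L$ and $j\in[2L]$.

The blocks already have the comparisons we want. However, blocks at different depths overlap, because deeper picks are cut from shallower ones. We must share the cells among the depths without spoiling the comparisons. Blocks of higher rank contain more picks in order to leave room for this.

\subsection{Disjoint purses}

Colour every cell of positive depth with one of $0,\ldots,L-1$. For a pick or block $B$ at depth $l$, let $B^*$ be the set of its cells that have colour $l$. The sets $B^*$ of distinct blocks are disjoint: blocks at one depth are disjoint already, and different depths use different colours.

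\begin{lemma}[A balanced colouring]\label{lem:colour}
Choose the colours independently and uniformly. With probability at least $1/2$, the following hold for every agent $i$ and every block $B$. Here $r$ is the rank of $B$, and the numbers $b_{i,\cdot}$ refer to its depth.
\begin{align}
 v_i(B^*)&\ge(2r-1)\,q\,b_{i,r} &&\text{if $B$ belongs to $i$},\label{eq:own}\\
 v_i(B^*)&\le(2r+1)\,q\,b_{i,r+1} &&\text{if $r<H$}.\label{eq:other}
\end{align}
\end{lemma}
\begin{proof}
If the relevant number $b_{i,\cdot}$ is zero, then \eqref{eq:own} is trivial and \eqref{eq:other} follows from \eqref{eq:draft}. Assume that it is positive.

For \eqref{eq:own}, put $Y_P=v_i(P^*)/v_i(P)$ for each pick $P$ in $B$. These variables lie in $[0,1]$ and have mean $1/L$. They are independent because the picks are disjoint. Their sum $Y$ has mean $2qr$, and $v_i(B^*)\ge b_{i,r}Y$ by \eqref{eq:draft}.

For \eqref{eq:other}, put $Y_P=v_i(P^*)/b_{i,r+1}$ instead. By \eqref{eq:draft}, these independent variables lie in $[0,1]$ and have mean at most $1/L$. Their sum $Y$ has mean at most $2qr$, and $v_i(B^*)=b_{i,r+1}Y$.

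In either case, failure requires $Y$ to deviate from its mean by at least $q$ in one specified direction. The variance of $Y$ is at most its mean, and so at most $2qH$. Bernstein's inequality bounds the probability of failure by
\[
 \exp\Bigl(-\frac{q^2}{4qH+2q/3}\Bigr)\le\exp\Bigl(-\frac q{6H}\Bigr)\le\frac1{8n^2L^3H},
\]
where the last step is the definition of $q$. There are $2nL^3H$ blocks, each with at most $n+1\le2n$ inequalities. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:draft}]
We have proved (a) and the bound on cuts. Take the first colouring, in a fixed order, that satisfies Lemma~\ref{lem:colour}. It can be found from the recorded values without queries. Define
\[
 Z_r(s,i,j)=\{\text{a new coin}\}\ \cup\ \bigcup_{l=s}^{L-1}B_r(l;s,i,j)^*.
\]
No block is used twice, so the purses are disjoint. A block at depth $l\ge s$ contains only cells of depth greater than $l$, and coins have depth $L$. This proves (b).

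For (c), take an item $c$ of depth $l\ge s$. If $l=L$, it is worth at most the coin. Otherwise \eqref{eq:own} and \eqref{eq:draft} give
\[
 v_i\bigl(B_1(l;s,i,j)^*\bigr)\ge q\,b_{i,1}\ge v_i(c).
\]
For (d), apply \eqref{eq:own} with rank $r+1$ and \eqref{eq:other} with rank $r$. At each depth $l$ they give
\[
 v_i\bigl(B_{r+1}(l;s,i,j)^*\bigr)\ge(2r+1)\,q\,b_{i,r+1}\ge v_i\bigl(B_r(l;s,i',j')^*\bigr).
\]
Sum over $l=s,\ldots,L-1$ and add one coin to each side.
\end{proof}

\section{Exact division with a small reserve}\label{sec:exact}

For a $(K,d)$-polynomial profile, an interval that contains no breakpoint can be divided in exact proportions for all agents at once. A random interval of small value is likely to have this property. We set a few such intervals aside, divide the rest of the cake with much smaller envy than they are worth, and spend them on subsidies.

\subsection{Credits and sparse payments}

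The first lemma is the subsidy construction of Halpern and Shah~\cite{HS19}, with the affordability argument used in \cite{MS26}.

\begin{lemma}[Credits]\label{lem:credits}
Let $u_1,\ldots,u_n>0$, and suppose that $v_i(W_j)-v_i(W_i)\le u_i/n$ for all $i,j$. Then the bundles $W_j$ can be reassigned, with $G_i$ going to agent $i$, and there are $t_i\in[0,1]$ such that
\[
 v_i(G_i)+t_iu_i\ge v_i(G_j)+t_ju_i\qquad(i,j\in[n]).
\]
\end{lemma}
\begin{proof}
Choose the assignment to maximise $\sum_iv_i(G_i)/u_i$. Give the arc $i\to j$ the length $(v_i(G_j)-v_i(G_i))/u_i$. By optimality no cycle has positive length. Let $t_i\ge0$ be the greatest length of a simple path from $i$, allowing the empty path. Then $t_i$ is at least $t_j$ plus the length of $i\to j$, which is the required inequality.

Every arc leaving $h$ has length at most $\sigma_h=(\max_jv_h(G_j)-v_h(G_h))/u_h\ge0$. Hence $t_i\le\sum_h\sigma_h$. The chosen assignment minimises this sum, and for the original assignment the sum is at most $1$.
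\end{proof}

To keep the number of cuts linear, we pay each agent from her share in a sparse envy-free division of the reserve. The following fact about Nash welfare is classical~\cite{EG59,Var74}.

\begin{lemma}[Sparse fractional division]\label{lem:sparse}
For $m$ homogeneous divisible goods with nonnegative additive values, there is a complete envy-free fractional allocation with at most $m+n$ positive entries.
\end{lemma}
\begin{proof}
Omit agents who value every good at zero. If no agent remains, give all goods to one agent. Otherwise maximise the product of the remaining agents' utilities, obtaining $u_i>0$. The allocations with these utilities form a polytope, defined by nonnegativity and at most $m+n$ equations. Let $y$ be a vertex, so that at most $m+n$ entries are positive.

If $y_{gj}>0$, moving a little of good $g$ from $j$ to $i$ cannot raise the product. Hence $v_i(g)/u_i\le v_j(g)/u_j$. Multiplying by $y_{gj}$ and summing over $g$ shows that $i$ values the share of $j$ at no more than $u_i$.
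\end{proof}

We realise fractions by a theorem of Stromquist and Woodall~\cite{SW85}. For $m$ nonatomic probability measures on an interval and any $\alpha\in[0,1]$, there is a union of at most $m$ intervals that has measure $\alpha$ under each of them. Apply it to the normalised measures $x^p\,dx$, $0\le p\le d$, on a piece whose components are laid end to end. It gives a subpiece, with at most $2(d+1)$ new endpoints, that carries the fraction $\alpha$ of the integral of \emph{every} polynomial of degree at most $d$. This subpiece depends only on coordinates and needs no queries.

\subsection{One attempt}

Attempts are numbered $a=1,2,\ldots$, and each starts afresh on the whole cake.
\begin{enumerate}
\item \emph{Reserve.} For each agent $i$, choose $j\in[2^a]$ uniformly. Let $I_i$ be the interval between her cuts at values $(j-1)2^{-a}$ and $j2^{-a}$ from $0$. Record the endpoints. They divide $B=\bigcup_iI_i$ into at most $2n$ intervals, called \emph{slices}.
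\item \emph{Approximate division.} Use Proposition~\ref{prop:completion} to divide $[0,1]\setminus B$ completely into $W_1,\ldots,W_n$, with envy at most $2^{-a}/n^2$.
\item \emph{Credits.} Treat the slices as homogeneous goods. Let $y$ be their division from Lemma~\ref{lem:sparse}, and let $u_i$ be the value to $i$ of her share. Apply Lemma~\ref{lem:credits} to obtain $G_i$ and $t_i$.
\item \emph{Fractions.} Promise agent $j$ the fraction $t_jy_{gj}$ of each slice $g$. Divide what remains of the slices by Lemma~\ref{lem:sparse} again. Let $f_{gj}$ be the total fraction of $g$ now due to $j$.
\item \emph{Cuts and check.} For each positive $f_{gj}$ in turn, cut from the unused part of $g$ a piece carrying the fraction $f_{gj}$ of $\int_gx^p\,dx$ for every $p\le d$. Add it to $G_j$. Record all new endpoints. Return the allocation if it is exactly envy-free, and otherwise begin the next attempt.
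\end{enumerate}
Since $y$ is complete and envy-free, $u_i\ge v_i(B)/n\ge2^{-a}/n$. Thus the hypothesis of Lemma~\ref{lem:credits} holds. The promises in step 4 are feasible because $t_j\le1$. In step 5 the unused part of a slice always carries a common fraction of the $d+1$ integrals, so the Stromquist--Woodall theorem applies to it. The fractions of each slice sum to one, so the allocation is complete.

\begin{lemma}[Success probability]\label{lem:attempt}
On a $(K,d)$-polynomial profile, attempt $a$ returns with probability at least $1-2nK2^{-a}$, whatever happened before it.
\end{lemma}
\begin{proof}
A breakpoint $z$ can lie in $I_i$ only if $(j-1)2^{-a}\le v_i([0,z])\le j2^{-a}$. This holds for at most two choices of $j$. With probability at least $1-2nK2^{-a}$, therefore, no slice contains a breakpoint.

On this event every density is a single polynomial on each slice. Every agent then values the pieces of step 5 exactly as their fractions prescribe. Agent $i$ values her own promised payment at $t_iu_i$. Because $y$ is envy-free, she values the payment promised to $j$ at no more than $t_ju_i$. By Lemma~\ref{lem:credits}, the bundles with these payments are envy-free. Adding the second envy-free division preserves this, so the check passes.
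\end{proof}

\begin{remark}[Arbitrary valuations]
The final check uses actual values, so a returned allocation is correct on any profile. Alternating queries with Aziz's protocol~\cite{Aziz26} at most doubles the cost. It also guarantees termination on every profile within $O(n^6\log n)$ queries.
\end{remark}

\section{Query cost and computation}\label{sec:cost}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Apply Proposition~\ref{prop:completion} to $[0,1]$, and put $\lambda=\log(n/\varepsilon)$. There are $T=O(\lambda)$ passes, each with $\log(n/\eta)=O(\lambda)$. By Lemma~\ref{lem:numbers}, $L=O(\lambda)$ and $R=O(\lambda^{10})$. A pass makes fewer than $(L+2)nR=O(n\lambda^{11})$ balanced cuts, and no other queries. The protocol therefore makes $O(n\lambda^{12})$ balanced cuts. Each creates one endpoint and costs at most $2n$ queries.
\end{proof}

The same count applies to any input piece whose endpoints are already recorded.

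\begin{proof}[Proof of Proposition~\ref{prop:computation}]
All stored pieces are unions of intervals between the $O(n\lambda^{12})$ recorded points. Drafts are scans of a table of polynomial size. In an auction, each agent makes each of polynomially many bids at most once. To find a colouring, sample one, test \eqref{eq:own} and \eqref{eq:other}, and repeat if necessary. By Lemma~\ref{lem:colour} this takes at most two trials in expectation. Rejected colourings cost no queries, and any accepted colouring gives all the guarantees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In attempt $a$, step 1 costs $O(n^2)$ queries and step 2 costs $O(n^2(a+\log n)^{12})$. Steps 3 and 4 cost none. At most $6n$ of the fractions $f_{gj}$ are positive, so step 5 records at most $12n(d+1)$ points. The attempt thus costs $O(n^2(d+(a+\log n)^{12}))$ queries.

Put $a_0=\lceil\log_2(4nK)\rceil$. By Lemma~\ref{lem:attempt}, every attempt from $a_0$ onwards returns with conditional probability at least $1/2$. Hence attempt $a_0+h$ is reached with probability at most $2^{-h}$. The protocol terminates almost surely, and its expected cost is $O(n^2(d+a_0^{12})a_0)$.
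\end{proof}

\subsection{The lower bound}

Two agents secretly concentrate part of their value in the same narrow interval. A protocol that fails to notice gives that interval to one person, and one of the two is envious.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q$ be the expected number of queries on the uniform profile, and assume it is finite. Divide $[0,1]$ into $m=\lfloor n/2\rfloor$ equal \emph{zones}, and divide each zone into $N$ equal subintervals. Since $\varepsilon<1/(2n)$, we can fix $\zeta\in(0,1)$ with
\[
 (1-\zeta)/m>1/n+2\varepsilon.
\]
Choose uniformly a pair of distinct agents, a zone $Z$, and one of its subintervals $J$. For these two agents, change the density on $Z$ to $\zeta+(1-\zeta)N\mathbf 1_J$. The resulting profile is $(5,0)$-polynomial. Its densities are positive, and its cumulative values are unchanged outside the interior of $Z$.

Run the protocol on both profiles with the same random choices. A query in the uniform run concerns one agent and two points, counting the answer if it is a cut. Its answer can change only if that agent is in the pair and one of the points is interior to $Z$. For each query this has probability at most $(2/n)(2/m)$. The two runs therefore differ with probability at most $4Q/(nm)$.

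With probability at least $2/3$ the uniform run succeeds, and then every bundle has length at most $1/n+\varepsilon$. Its output has finitely many endpoints. By dominated convergence, the probability that one of them lies in $J$ tends to zero as $N\to\infty$.

Suppose that the runs agree, the uniform run succeeds, and $J$ contains no output endpoint. Then $J$ lies in a single bundle, and some agent of the pair does not own it. She values that bundle at $(1-\zeta)/m$ or more. Her own bundle misses $J$, so she values it at no more than its length. Her envy exceeds $\varepsilon$, and the perturbed run fails. Its failure probability is at most $1/3$, so letting $N\to\infty$ gives
\[
 \frac13\ge\frac23-\frac{4Q}{nm}.\qedhere
\]
\end{proof}

\section{Further questions}

Can exact envy-freeness be achieved with $n^{2+o(1)}$ queries for arbitrary valuations? Section~\ref{sec:exact} uses the polynomial densities only to divide a small reserve exactly, so it would be enough to replace that step. A related question is whether Theorem~\ref{thm:exact} has a deterministic version. Any $T$ answers are consistent with a step profile having $O(T)$ steps, an observation in the spirit of \cite{KLP13}. A deterministic bound polylogarithmic in $K$ should therefore be as hard to obtain as a bound for all valuations. Finally, does Theorem~\ref{thm:approx} hold for chores? Our passes can return spare lots to the residue in either setting, but the draft relies on agents picking what they value most.

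\appendix
\section{Numerical choices}

\begin{definition}[Parameters of a pass]\label{def:parameters}
Let $n\ge2$ and $0<\eta\le1/2$. For an integer $L\ge1$, put
\[
 H=\lceil2L\ln n\rceil+1,\qquad \xi=n(3/4)^L.
\]
Fix the least $L$ for which $L(LH+1)\xi\le\eta$. Then set
\[
 q=\lceil6H\ln(8n^2L^3H)\rceil,\qquad R=2L^3qH(H+1),\qquad M=nR.
\]
\end{definition}

\begin{lemma}[Sizes]\label{lem:numbers}
These parameters exist and satisfy \eqref{eq:choices}. With $\lambda=\log(n/\eta)$, we have $L=O(\lambda)$, $H=O(\lambda^2)$, $q=O(\lambda^3)$ and $R=O(\lambda^{10})$.
\end{lemma}
\begin{proof}
Since $L(LH+1)\xi=O(L^3n\log n\,(3/4)^L)$, a sufficiently large constant multiple of $\lambda$ meets the condition on $L$. The other three bounds follow by substitution. For $2\le k\le2L$ we have $\ln(k/(k-1))\ge1/k\ge1/(2L)$. Hence $(k/(k-1))^H\ge e^{H/(2L)}>n$.
\end{proof}

\end{document}
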